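# A Short Proof of the Convergence of the Whitened Maronna Estimator in Large Dimension Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Terreaux, Ovarlez and Pascal (EUSIPCO 2017) concerns source-free Complex Elliptically Symmetric (CES) noise with a Toeplitz scatter matrix. It states that Maronna's M-estimator, computed after Toeplitz whitening, is asymptotically equivalent in spectral norm to a weighted sample covariance matrix. This paper gives a short, self-contained proof, which includes both results on which the original argument rests. The estimator is enclosed between two explicit matrices, and the probabilistic estimates reduce to Chernoff bounds for exponential variables. Two conditions left implicit in the original are stated here: the scatter matrix has a bounded inverse, and the largest of the $N$ textures is $o(N/\log N)$. Counterexamples show that the theorem is false if either is omitted.**

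## I. INTRODUCTION

Sources are often counted by comparing the eigenvalues of a covariance estimate with a threshold. For correlated and impulsive noise, Terreaux, Ovarlez and Pascal [1] whiten the data with a Toeplitz estimate and then compute a Maronna M-estimator [2]. Their threshold is justified by their Theorem 2: in the absence of sources, this implicitly defined estimator $\check{\mathbf\Sigma}$ is close to an explicit matrix $\hat{\mathbf S}$.

The proof in [1] reduces this statement to two others. The first is the consistency of the Toeplitz estimate, sketched by reference to [3], where a random spectral density is controlled on a fine grid and between the grid points. The second is the equivalence for exactly whitened data. It is quoted from [4] and goes back to Couillet, Pascal and Silverstein [5]. The later articles [6], [7], which also consider sources and other whitening methods, quote the same result.

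Most of the difficulty therefore lies in [5]. There, the estimator is rewritten as the solution of $N$ coupled equations, whose solvability comes from Yates' theorem [8]. Their analysis uses smallest-eigenvalue bounds, deterministic equivalents of quadratic forms, and a separate treatment of large textures. It also assumes a bound on the proportion of small textures and a condition relating their tail to the weight function. Other analyses treat Maronna's estimator without textures [9], [10] or with regularization [11].

The present proof needs none of these tools and neither of these two assumptions. The fixed-point map is evaluated at two explicit matrices. It increases one and decreases the other, so its fixed point lies between them. To check this, it is enough to know that certain quadratic forms are close *to each other*, and their limit is never computed.

Several ingredients are borrowed. The functions $g,v,\psi$ and their link with leave-one-out forms come from [5]. Monotonicity and scaling arguments are classical for M-estimators [2], [12] and also underlie [5], [9]. Reading an inverse quadratic form as a distance to a subspace is standard in random matrix theory [13], as is circulant embedding for Toeplitz matrices [14], [15]. The periodogram and bias computations follow [3], and the final equivariance step is that of [1].

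Section II sets the model and proves the two theorems of [1]. Section III examines the two conditions needed for whitening.

*Notation:* $\mathbf A^H$ is the conjugate transpose, $\|\cdot\|$ the Euclidean or spectral norm, and $\preceq$ the order of Hermitian matrices. $\mathcal T(\mathbf a)$ is the Hermitian Toeplitz matrix with first row $\mathbf a^T$. We set $\delta_N=\sqrt{\log N/N}$. Asymptotic statements about random quantities hold almost surely (a.s.), and $N$ is always taken large enough.

## II. THEORETICAL ASPECTS

### A. Model and Assumptions

As in Theorem 2 of [1], the observations contain only noise:
$$\mathbf y_i=\sqrt{\tau_i}\,\mathbf C^{1/2}\mathbf x_i\in\mathbb C^m,\qquad i=1,\dots,N.$$
Let $\mathbf Y$ and $\mathbf X$ have columns $\mathbf y_i$ and $\mathbf x_i$, and let $\mathbf T=\mathrm{diag}(\tau_1,\dots,\tau_N)$. The following assumptions are taken from [1].

- **(A1)** $c_N=m/N\to c>0$. The covariance matrix is $\mathbf C=\mathcal T((c_0,\dots,c_{m-1})^T)$, where $\sum_{k\ge0}|c_k|<\infty$ and $c_0\neq0$.
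- **(A2)** The $\mathbf x_i$ are independent and uniform on the sphere of radius $\sqrt m$. Standard complex Gaussian vectors are also allowed.
- **(A3)** The textures are positive and independent of the $\mathbf x_i$. Their empirical measure $\mu_N$ satisfies $\int\tau\,\mu_N(d\tau)\to1$ a.s.
- **(A4)** The weight $u:[0,\infty)\to(0,\infty)$ is continuous and non-increasing. The function $\phi(x)=xu(x)$ is strictly increasing, with limit $\phi_\infty\in(1,1/c)$.

The radius $\sqrt m$ gives entries of unit variance, as in [4]–[7]. The "unit sphere" of [1] must be read in this way, since its Theorem 1 would otherwise be off by a factor $m$. The assumptions of [1] on the limiting spectrum of $\mathbf C$ will not be used. Note that $c<1$, and that $\mathbf C\succ0$ because its spectral density is continuous, nonnegative and not identically zero.

Whitening requires two further conditions.

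- **(B1)** $\|\mathbf T\|=o(N/\log N)$ a.s.
- **(B2)** $\sup_m\|\mathbf C^{-1}\|<\infty$.

They are not listed in [1], but correspond to two steps of its proof. The bound behind its Theorem 1 depends on $\|\mathbf T\|$, and the consistency of the Toeplitz estimate is transferred to its inverse square root. Section III shows that the printed statement fails without them.

From now on we condition on the textures and treat them as deterministic. We write $\mathbf x_i=\kappa_i\mathbf z_i$, where $\mathbf Z=[\mathbf z_1,\dots,\mathbf z_N]$ has independent $\mathcal{CN}(0,1)$ entries and $\kappa_i=\sqrt m/\|\mathbf z_i\|$ (or $\kappa_i=1$ in the Gaussian case). Almost surely, any $m$ of these vectors span $\mathbb C^m$. The squared modulus of a $\mathcal{CN}(0,1)$ variable is exponential, so the following standard bound applies.

**Lemma 1** (Chernoff bound)**.** *Let $L=\sum_k\beta_kE_k$ be a finite sum, where the $E_k$ are independent exponential variables of mean one, $0\le\beta_k\le\beta$ and $\sum_k\beta_k\le\sigma$. If $0<16\beta\log N\le\sigma$, then*
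$$\mathbb P\left(|L-\mathbb E[L]|>4\sqrt{\sigma\beta\log N}\right)\le2N^{-4}.$$

*Proof.* For $|\theta|\le1/2$, we have $\mathbb E[e^{\theta(E_k-1)}]=e^{-\theta}/(1-\theta)\le e^{\theta^2}$. Put $t=4\sqrt{\sigma\beta\log N}\le\sigma$ and $\lambda=t/(2\sigma\beta)$, so that $\lambda\beta_k\le1/2$. By Markov's inequality, each tail has probability at most $e^{-\lambda t+\lambda^2\sigma\beta}=N^{-4}$. □

By the Borel–Cantelli lemma, this deviation bound holds a.s., for large $N$, for $O(N)$ such sums at once. Taking $\beta=1/m$ and $\sigma=1$ gives, uniformly in $i$,
$$\|\mathbf z_i\|^2/m=1+O(\delta_N),\qquad\kappa_i^2=1+O(\delta_N).\tag{1}$$

We also need the classical bound
$$\|\mathbf X\mathbf X^H/N\|=O(1).\tag{2}$$
To see it, take a $1/2$-net of the unit sphere of $\mathbb C^m$ with at most $5^{2m}\le25^N$ points $\mathbf q$. Then $\|\mathbf Z\|\le2\max_{\mathbf q}\|\mathbf Z^H\mathbf q\|$. Since $\mathbb E[e^{E_k/2}]=2$, we have $\mathbb P(\|\mathbf Z^H\mathbf q\|^2>8N)\le2^Ne^{-4N}$. As $50e^{-4}<1$, Borel–Cantelli and (1) give (2).

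### B. Signal Whitening

For an $m\times m$ matrix $\mathbf B$, define $\mathcal P(\mathbf B)$ by
$$(\mathcal P(\mathbf B))_{p,q}=\frac1m\sum_{p'-q'=p-q}(\mathbf B)_{p',q'}.$$
The Toeplitz estimate of [1] is $\check{\mathbf C}=\mathcal P(\mathbf Y\mathbf Y^H/N)$.

**Theorem 1** (Consistency of $\check{\mathbf C}$)**.** *Under (A1)–(A3) and (B1), there is a.s. a sequence $\varepsilon_N\to0$ such that*
$$(1-\varepsilon_N)\,\mathcal P(\mathbf C)\preceq\check{\mathbf C}\preceq(1+\varepsilon_N)\,\mathcal P(\mathbf C).\tag{3}$$
*Moreover, $\|\check{\mathbf C}-\mathbf C\|\to0$ a.s.*

*Proof.* For $k=1,\dots,2m$, let $\mathbf e_k=m^{-1/2}(e^{\mathrm i\pi kp/m})_{p=1}^m$. Then
$$\mathcal P(\mathbf B)=\frac12\sum_{k=1}^{2m}(\mathbf e_k^H\mathbf B\,\mathbf e_k)\,\mathbf e_k\mathbf e_k^H.\tag{4}$$
Indeed, the coefficient of $(\mathbf B)_{p',q'}$ in entry $(p,q)$ of the right-hand side is $\frac1{2m^2}\sum_ke^{\mathrm i\pi k\ell/m}$, where $\ell=p-q-p'+q'$. Since $|\ell|<2m$, this equals $1/m$ if $\ell=0$ and vanishes otherwise.

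For $\mathbf B=\mathbf Y\mathbf Y^H/N$, we have
$$\frac{\mathbf e_k^H\mathbf B\,\mathbf e_k}{\mathbf e_k^H\mathbf C\,\mathbf e_k}=\frac1N\sum_{i=1}^N\tau_i\kappa_i^2E_{ik},\qquad E_{ik}=\frac{|\mathbf e_k^H\mathbf C^{1/2}\mathbf z_i|^2}{\mathbf e_k^H\mathbf C\,\mathbf e_k}.$$
For each $k$, the $E_{ik}$ are independent exponential variables of mean one. Apply Lemma 1 to $\frac1N\sum_i\tau_iE_{ik}$ with $\sigma=2$ and $\beta=\|\mathbf T\|/N$. By (A3), (B1) and (1), the ratio above tends to one uniformly in $k$. Substituting in (4) gives (3).

Finally, bounding spectral norms by absolute row sums gives $\|\mathbf C\|\le2\sum_k|c_k|$ and
$$\|\mathcal P(\mathbf C)-\mathbf C\|\le2\sum_{k<m}\frac km|c_k|,$$
which tends to zero by dominated convergence. □

### C. Signal Subspace Rank Estimation

By (4), $\mathcal P$ preserves order. It also fixes $\mathbf I_m$, so $\check{\mathbf C}\succ0$ a.s. The whitened observations are
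$$\mathbf y_{wi}=\check{\mathbf C}^{-1/2}\mathbf y_i=\sqrt{\tau_i}\,\mathbf W\mathbf x_i,\qquad\mathbf W=\check{\mathbf C}^{-1/2}\mathbf C^{1/2}.$$
The estimator $\check{\mathbf\Sigma}$ is the positive definite solution of
$$\mathbf\Sigma=\frac1N\sum_{i=1}^Nu\left(\frac1m\mathbf y_{wi}^H\mathbf\Sigma^{-1}\mathbf y_{wi}\right)\mathbf y_{wi}\mathbf y_{wi}^H.\tag{5}$$
With exact whitening, the right-hand side would be
$$F(\mathbf\Sigma)=\frac1N\sum_{i=1}^N\tau_i\,u\left(\frac{\tau_i}m\mathbf x_i^H\mathbf\Sigma^{-1}\mathbf x_i\right)\mathbf x_i\mathbf x_i^H.$$

We use the following functions, which depend on $N$:

- $g(x)=x/(1-c_N\phi(x))$, an increasing bijection of $[0,\infty)$;
- $v=u\circ g^{-1}$, which is non-increasing, and $\psi(x)=xv(x)$;
- $h=\phi\circ g^{-1}$ and $\Phi(s)=\frac1N\sum_ih(\tau_is)$, which both increase continuously and strictly from $0$ to $\phi_\infty$.

The definitions give $\psi=h/(1-c_Nh)$. Hence $\psi$ is increasing and bounded by a constant $K$ independent of $N$, and
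$$h(x)=\frac{\psi(x)}{1+c_N\psi(x)},\qquad g^{-1}(x)=\frac{x}{1+c_N\psi(x)}.\tag{6}$$

Let $\gamma_m$ be the unique solution of $\Phi(\gamma)=1$. This is the equation of [1], with the factor $1/N$ restored as in [5]–[7]. For $s>0$, set
$$\mathbf S(s)=\frac1N\sum_{i=1}^N\tau_iv(\tau_is)\,\mathbf x_i\mathbf x_i^H=\frac1{sN}\sum_{i=1}^N\psi(\tau_is)\,\mathbf x_i\mathbf x_i^H.\tag{7}$$
This family is non-increasing in $s$, and the equivalent proposed in [1] is $\hat{\mathbf S}=\mathbf S(\gamma_m)$. One more probabilistic fact is needed.

**Lemma 2** (Leave-one-out forms are nearly equal)**.** *Assume (A2) and $c_N\to c\in(0,1)$. For each $N$, let $a_1,\dots,a_N\in(0,K]$ be deterministic, and put*
$$\mathbf A_j=\frac1N\sum_{i\ne j}a_i\mathbf x_i\mathbf x_i^H,\qquad r_j=\frac m{\mathbf x_j^H\mathbf A_j^{-1}\mathbf x_j}.$$
*Then $\max_jr_j-\min_jr_j=O(\delta_N)$ a.s.*

*Proof.* Let $\mathbf D=\mathrm{diag}(a_1,\dots,a_N)$, and let $\mathbf D_j$ be $\mathbf D$ with $a_j$ replaced by zero. Put $\mathbf w_j=\mathbf z_j/\|\mathbf z_j\|$ and
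$$\tilde r_j=\frac1{\mathbf w_j^H(\mathbf Z\mathbf D_j\mathbf Z^H/N)^{-1}\mathbf w_j}.$$
By (1), $r_j=(1+O(\delta_N))\,\tilde r_j$ uniformly in $j$.

For $\mathbf M\succ0$, the Cauchy–Schwarz inequality gives $1/(\mathbf w^H\mathbf M^{-1}\mathbf w)=\min\{\mathbf q^H\mathbf M\mathbf q:\mathbf w^H\mathbf q=1\}$. Therefore
$$N\tilde r_j=\min_{\mathbf b\perp\mathbf w_j}\left\|\mathbf D_j^{1/2}\mathbf Z^H(\mathbf w_j+\mathbf b)\right\|^2=\left\|\mathbf P_j\mathbf D_j^{1/2}\mathbf Z^H\mathbf w_j\right\|^2,\tag{8}$$
where $\mathbf P_j$ is the orthogonal projector onto $V_j^\perp$ and $V_j=\mathbf D_j^{1/2}\mathbf Z^H(\mathbf w_j^\perp)\subset\mathbb C^N$.

Condition on $\mathbf z_j$ and on the projections of the other $\mathbf z_i$ onto $\mathbf w_j^\perp$. This fixes $\mathbf P_j$. The entries $\mathbf z_i^H\mathbf w_j$, $i\ne j$, remain independent $\mathcal{CN}(0,1)$ variables, and the $j$-th entry is removed by $\mathbf D_j$. By (8), $\tilde r_j$ is then distributed as a sum of the type in Lemma 1, whose coefficients are the eigenvalues of $\mathbf D_j^{1/2}\mathbf P_j\mathbf D_j^{1/2}/N$. Taking $\beta=K/N$ and $\sigma=K$ gives
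$$\max_j\left|\tilde r_j-\tfrac1N\mathrm{tr}(\mathbf D_j\mathbf P_j)\right|\le4K\delta_N.\tag{9}$$

It remains to compare these traces. Since $\mathbf z_j^H\mathbf b=0$ for $\mathbf b\perp\mathbf w_j$, we also have $V_j=\mathbf D^{1/2}\mathbf Z^H(\mathbf w_j^\perp)$. Thus every $V_j$ is a hyperplane of the same space $V=\mathbf D^{1/2}\mathbf Z^H(\mathbb C^m)$. If $\mathbf P$ is the orthogonal projector onto $V^\perp$, then $\mathbf P_j-\mathbf P$ is a rank-one projector, and
$$\mathrm{tr}(\mathbf D_j\mathbf P_j)-\mathrm{tr}(\mathbf D\mathbf P)=\mathrm{tr}\big(\mathbf D(\mathbf P_j-\mathbf P)\big)-a_j(\mathbf P_j)_{j,j}\in[-K,K].$$
With (9), all the $\tilde r_j$ are within $O(\delta_N)$ of the single number $\mathrm{tr}(\mathbf D\mathbf P)/N\in[0,K]$. The same then holds for the $r_j$. □

Part (ii) of the next statement is the main theorem of [1]. Part (i) contains the result that [1] quotes from [4].

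**Theorem 2** (Convergence of $\check{\mathbf\Sigma}$)**.** *Assume (A1)–(A4).*

*(i) Almost surely, for large $N$, the map $F$ has a unique positive definite fixed point $\hat{\mathbf\Sigma}$, and (5) has the unique positive definite solution $\check{\mathbf\Sigma}=\mathbf W\hat{\mathbf\Sigma}\mathbf W^H$. Moreover, $\|\hat{\mathbf\Sigma}\|=O(1)$ and $\|\hat{\mathbf\Sigma}-\hat{\mathbf S}\|\to0$.*

*(ii) If (B1) and (B2) also hold, then*
$$\left\|\check{\mathbf\Sigma}-\hat{\mathbf S}\right\|\to0\quad a.s.\tag{10}$$

*Proof.* Let $\eta=N^{-1/3}$, and define $s_-<\gamma_m<s_+$ by $\Phi(s_\pm)=1\pm\eta$. These numbers depend only on the textures.

*Step 1: two barriers.* We show that
$$F(\mathbf S(s_+))\succeq\mathbf S(s_+),\qquad F(\mathbf S(s_-))\preceq\mathbf S(s_-).\tag{11}$$
For $s\in\{s_-,s_+\}$, apply Lemma 2 with $a_i=\psi(\tau_is)$. Since $\delta_N=o(\eta)$, the $r_j$ differ from each other by at most $\eta$. Put $\mathbf A=s\,\mathbf S(s)=\frac1N\sum_ia_i\mathbf x_i\mathbf x_i^H$. The Sherman–Morrison formula gives
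$$\frac1m\mathbf x_j^H\mathbf A^{-1}\mathbf x_j=\frac1{r_j+c_Na_j}.\tag{12}$$
The identity $\mathrm{tr}(\mathbf A^{-1}\mathbf A)=m$ and (6) now give, respectively,
$$\frac1N\sum_j\frac{a_j}{r_j+c_Na_j}=1,\qquad\frac1N\sum_j\frac{a_j}{1+c_Na_j}=\Phi(s).\tag{13}$$

Take $s=s_+$. If every $r_j$ were less than $1+\eta$, then (13) would give $1>\Phi(s_+)/(1+\eta)=1$. So some $r_j$ is at least $1+\eta$, and hence all are at least $1$.

Take $s=s_-$. If every $r_j$ exceeded $1-\eta$, then (13) would give $1<\Phi(s_-)/(1-\eta)=1$. So some $r_j$ is at most $1-\eta$, and hence all are at most $1$.

By (12) and (6), the coefficients of $\tau_j\mathbf x_j\mathbf x_j^H/N$ in $F(\mathbf S(s))$ and in $\mathbf S(s)$ are, respectively,
$$u\left(\frac{\tau_js}{r_j+c_Na_j}\right)\qquad\text{and}\qquad u\left(\frac{\tau_js}{1+c_Na_j}\right).$$
Since $u$ is non-increasing, (11) follows.

*Step 2: the fixed point lies between the barriers.* The map $F$ is continuous and preserves order. By (11), its iterates starting from $\mathbf S(s_+)$ are non-decreasing and stay below $\mathbf S(s_-)$. They converge to a fixed point with
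$$\mathbf S(s_+)\preceq\hat{\mathbf\Sigma}\preceq\mathbf S(s_-).\tag{14}$$

For uniqueness, let $\mathbf\Sigma_1,\mathbf\Sigma_2$ be fixed points, and let $\lambda$ be the least number with $\mathbf\Sigma_1\preceq\lambda\mathbf\Sigma_2$. If $\lambda>1$, the strict increase of $\phi$ gives $u(x/\lambda)<\lambda u(x)$ for $x>0$. Then
$$\mathbf\Sigma_1=F(\mathbf\Sigma_1)\preceq F(\lambda\mathbf\Sigma_2)\prec\lambda F(\mathbf\Sigma_2)=\lambda\mathbf\Sigma_2,$$
contrary to the choice of $\lambda$. Thus $\mathbf\Sigma_1\preceq\mathbf\Sigma_2$, and equality follows by symmetry. By substitution, $\mathbf\Sigma$ solves (5) exactly when $\mathbf W^{-1}\mathbf\Sigma(\mathbf W^H)^{-1}$ is a fixed point of $F$.

*Step 3: the barriers are close.* The matrix $\hat{\mathbf S}$ also lies in the interval (14). Using (7) and $\psi(\tau_is_-)\le\psi(\tau_is_+)\le K$, we get
$$\|\hat{\mathbf\Sigma}-\hat{\mathbf S}\|\le\|\mathbf S(s_-)-\mathbf S(s_+)\|\le K\left(\frac1{s_-}-\frac1{s_+}\right)\left\|\frac{\mathbf X\mathbf X^H}N\right\|.\tag{15}$$
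Since $h(x)\le\psi(x)\le u(0)x$, we have $1-\eta\le u(0)\,s_-\int\tau\,\mu_N(d\tau)$. Hence $1/s_-$ is bounded, and so is $\|\hat{\mathbf\Sigma}\|$, by (2), (7) and (14).

Suppose that $1/s_--1/s_+$ does not tend to zero. Along a subsequence, the two terms have distinct finite limits. There are then constants $0<a<b$ with $s_-\le a<b\le s_+$ eventually, so that $\Phi(a)\to1$ and $\Phi(b)\to1$. By (A3), the measures $\mu_N$ are tight, and we may assume that they converge weakly to a probability measure $\mu$ on $[0,\infty)$.

Let $h_c$ be defined as $h$, with $c$ in place of $c_N$. The formula $h^{-1}(y)=\phi^{-1}(y)/(1-c_Ny)$ shows that $h\to h_c$ pointwise. The convergence is uniform, because these functions all increase continuously from $0$ to $\phi_\infty$. Consequently,
$$\int h_c(a\tau)\,\mu(d\tau)=\int h_c(b\tau)\,\mu(d\tau)=1.$$
As $h_c$ is strictly increasing, the first equality forces $\mu$ to be concentrated at $0$. Both integrals then vanish, a contradiction. With (2) and (15), this proves (i).

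*Step 4: whitening.* Under (B1) and (B2), Theorem 1 gives $\|\check{\mathbf C}-\mathbf C\|\to0$ and $\|\check{\mathbf C}^{-1}\|=O(1)$. The standard inequality $\|\mathbf C^{1/2}-\check{\mathbf C}^{1/2}\|\le\|\mathbf C-\check{\mathbf C}\|^{1/2}$ then yields $\|\mathbf W-\mathbf I_m\|\to0$. Hence
$$\|\check{\mathbf\Sigma}-\hat{\mathbf\Sigma}\|\le\|\mathbf W-\mathbf I_m\|\,(\|\mathbf W\|+1)\,\|\hat{\mathbf\Sigma}\|\to0,$$
and (10) follows from (i). □

The threshold of [1] follows from one classical fact, which was not used above: for $c\in(0,1)$, the extreme eigenvalues of $\mathbf Z\mathbf Z^H/N$ converge a.s. to $(1\pm\sqrt c)^2$ [16]. By (1), so do those of $\mathbf X\mathbf X^H/N$. Since $\psi\le\phi_\infty/(1-c_N\phi_\infty)$ and $1/\gamma_m$ is bounded, the assumptions of Theorem 2(ii) imply
$$\|\check{\mathbf\Sigma}\|\le\frac{\phi_\infty(1+\sqrt c)^2}{\gamma_m(1-c\,\phi_\infty)}+o(1)\quad a.s.$$

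## III. RESULTS AND COUNTEREXAMPLES

### A. Models covered by the theorem

Condition (B2) holds whenever the spectral density of $\mathbf C$ is positive. For the choice $c_k=\rho^k$, $0<\rho<1$, used in [1], it is at least $(1-\rho)/(1+\rho)$.

Let the textures form an i.i.d. sequence of mean one. For any $\varepsilon>0$, the series $\sum_{n\ge2}\mathbb P(\tau_n>\varepsilon n/\log n)$ converges exactly when
$$\mathbb E[\tau\log(1+\tau)]<\infty.\tag{16}$$
By the Borel–Cantelli lemmas, (B1) holds under (16), while otherwise $\limsup\|\mathbf T\|\log N/N=\infty$ a.s. In particular, every inverse gamma law of mean one is covered.

### B. Failure without the whitening conditions

Both examples below satisfy the assumptions printed in [1], including those on the spectrum of $\mathbf C$. They work for every weight satisfying (A4).

In both, $\tau_i\ge1/2$ for all $i$. Then $h(\gamma_m/2)\le\Phi(\gamma_m)=1$, so that
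$$\tau_iv(\tau_i\gamma_m)\ge\tfrac12v(\gamma_m/2)\ge\tfrac12u(\phi^{-1}(1)).$$
The limit of the smallest eigenvalue recalled above gives
$$\liminf\lambda_{\min}(\hat{\mathbf S})>0\quad a.s.\tag{17}$$

*1) Condition (B2) cannot be omitted.* Take $\tau_i=1$ and $\mathbf C=\mathcal T((2,-1,0,\dots,0)^T)$. Its eigenvalues are $2-2\cos(k\pi/(m+1))$, $1\le k\le m$, and the smallest is at most $\pi^2/m^2$. On the other hand,
$$\mathcal P(\mathbf C)=\left(1-\frac1m\right)\mathbf C+\frac2m\mathbf I_m,$$
so (3) gives $\check{\mathbf C}\succeq\mathbf I_m/m$ for large $N$. Thus $\mathbf W^H\mathbf W\preceq m\,\mathbf C$, and Theorem 2(i) yields
$$\lambda_{\min}(\check{\mathbf\Sigma})\le\|\hat{\mathbf\Sigma}\|\,\lambda_{\min}(\mathbf W\mathbf W^H)\le\|\hat{\mathbf\Sigma}\|\,\frac{\pi^2}m\to0.$$
In view of (17), the convergence (10) fails a.s.

*2) Condition (B1) cannot be omitted.* Take $\mathbf C=\mathbf I_m$, and textures $\tau_i\ge1/2$ satisfying (A3) with $\|\mathbf T\|\ge9N/\log N$ for infinitely many $N$. One such sequence is $\tau_i=9i/\log i$ for $i=2,4,8,\dots$ and $\tau_i=1$ otherwise.

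Let $j$ be the index of a largest texture. The vectors $\mathbf e_2,\mathbf e_4,\dots,\mathbf e_{2m}$ are orthonormal, so
$$\mathbb P\left(\max_k|\mathbf e_k^H\mathbf z_j|^2\le\tfrac12\log m\right)\le(1-m^{-1/2})^m\le e^{-\sqrt m}.$$
This is summable in $N$. Keeping one frequency and one observation in (4), we obtain a.s.
$$\|\check{\mathbf C}\|\ge(1-o(1))\frac{\|\mathbf T\|\log m}{4N}\ge2$$
for infinitely many $N$. For these $N$, let $\mathbf q$ be a unit eigenvector of $\check{\mathbf C}$ for its largest eigenvalue. Theorem 2(i) gives
$$\mathbf q^H\check{\mathbf\Sigma}\,\mathbf q=\frac{\mathbf q^H\hat{\mathbf\Sigma}\,\mathbf q}{\|\check{\mathbf C}\|}\le\frac12\mathbf q^H\hat{\mathbf S}\,\mathbf q+o(1).$$
By (17), the convergence (10) again fails a.s.

The explicit sequence above shows that $o(N/\log N)$ cannot be replaced by $O(N/\log N)$ in (B1). It also follows that, for $\mathbf C=\mathbf I_m$ and i.i.d. textures $\tau_i\ge1/2$ of mean one, (10) holds if and only if (16) does.

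## IV. CONCLUSION AND PERSPECTIVES

The main theorem of [1] has been proved without quoting any earlier result on Toeplitz estimation or on M-estimators, under two whitening conditions that cannot be omitted. Whitening is handled by a finite Fourier identity. The M-estimator is handled by a rank-one comparison of projectors, a trace identity and a monotone iteration. This second part also gives existence and uniqueness, and asks only (A3) of the textures. Lemma 2 relies on Gaussian invariance, so observations containing sources, and the sub-Gaussian vectors considered in [7], are not covered here.
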